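# UNIVERSALITY OF THE SETS OF MINIMIZERS IN HALF-QUADRATIC REGULARIZATION WITH RATIONAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Geman and McClure function, the Lorentzian error function, and the smoothed $\ell_p$ penalties belong to one family of analytic potentials, $((1+t^2)^\beta-1)/\beta$. We ask which sets of minimizers these potentials can produce when the data-fidelity term is quadratic. For every rational $\beta<1/2$ and every nonempty compact real algebraic set, we construct a denoising objective whose global minimizers form finitely many disjoint copies of that set. The regularization matrices are part of the construction and have many rows. The condition on the exponent is sharp: for every other $\beta\leqslant1$, an objective satisfying the usual null-space condition has finitely many stationary points.

## 1. Introduction

**1.1. Motivations and background.** We consider objectives of the form

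$$\Theta(\boldsymbol x):=\|\boldsymbol A_0\boldsymbol x-\boldsymbol a_0\|^2+\sum_{k\in[1..K]}\gamma_k\,\vartheta_\beta\big(\|\boldsymbol A_k\boldsymbol x-\boldsymbol a_k\|\big),\qquad \boldsymbol x\in\mathbb R^n, \tag{1.1}$$

where $\gamma_k>0$, the null spaces of $\boldsymbol A_0,\dots,\boldsymbol A_K$ intersect trivially, $\beta\leqslant1$, and

$$\vartheta_\beta(t):=\beta^{-1}\big((1+t^2)^\beta-1\big),\qquad \vartheta_0(t):=\ln(1+t^2).$$

Up to scaling, these are the robust losses of Barron [4]. They include the nonconvex potentials of all three experiments of Robini, Yang, and Zhu [13], who take $\beta=1/4$ for tomography, $\beta=0$ (Lorentzian) for deblurring, and $\beta=-1$ (Geman and McClure) for inpainting.

A central purpose of [13] is to prove that half-quadratic iterations converge even when the stationary points are not isolated. The continua exhibited there come from potentials with an affine or constant piece. It is therefore natural to ask whether a continuum can occur for the potentials of the experiments.

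There are reasons to doubt it. A stationary point of (1.1) is the unique solution of a weighted least squares problem whose weights are determined by the residual norms. Hence no symmetry preserving each term can move it.

Recent results on related functions also point to finiteness. Gaussian mixtures have finitely many critical points, as shown by Okuno [12] and by Améndola and Rodriguez [2], after an argument of Wang for equal covariances (see [12]). Enciso and Peralta-Salas [7] obtain finiteness for point charges of one sign, which correspond to the rational exponent $-1/2$ with spherical quadratic forms.

**1.2. Contributions and organization.** We show that continua do occur, and that their topology is as general as that of algebraic sets. If $\beta<1/2$ is rational, then the global minimizers of

$$\Theta(\boldsymbol x)=\|\boldsymbol x-\boldsymbol d\|^2+\sum_{k\in[1..K]}\vartheta_\beta\big(\|\boldsymbol R_k\boldsymbol x\|\big) \tag{1.2}$$

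form finitely many copies of any prescribed nonempty compact real algebraic set, for suitable $n$, $K$, $\boldsymbol d$, and $\boldsymbol R_k$ (Theorem 5.4). We know of no earlier objective (1.1) with even a curve of stationary points. The conclusion has the same form as the universality theorem of Kapovich and Millson for linkages [10]. Our matrices are large and specially designed, and we make no claim for spatial gradients or for matrices with one row.

In Section 3 we choose the half-quadratic weights of the future minimizers. In Section 4 we realize these weights in infinite dimension, using Loewner's integral representation of powers [11]. Section 5 passes to finite dimension with no approximation error.

The identities used in that step are of the kind introduced by Agler [1]. The idea of extracting finite sums of squares from strict positivity comes from Hermitian Positivstellensätze, as in Grinshpan et al. [9]. Our additional task is to keep equality along a whole manifold.

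Section 6 shows that no other exponent allows a continuum (Theorem 6.1), borrowing from [2, 12] the use of Ax's theorem. Section 7 concludes.

## 2. Notation

Let $\mathcal A$ be an algebra of real functions on a set $\mathcal T$. A *kernel* is an element of $\mathcal A\otimes\mathcal A$, that is, a finite sum of functions $(s,t)\mapsto f(s)f'(t)$. Kernels are multiplied pointwise. For linear functionals $x,y$ on $\mathcal A$ we put $H(x,y):=(x\otimes y)(H)$ and $H[x]:=H(x,x)$. Evaluation at $t$ is denoted by $x_t$.

We write $H\preceq H'$ if $H'-H$ is a sum of kernels $f\otimes f$. Such sums are closed under multiplication. We also set

$$\Delta f:=f\otimes1-1\otimes f,\qquad \bar f:=\tfrac12(f\otimes1+1\otimes f).$$

In Sections 3–5, $\beta<1/2$ is rational, and we write

$$\nu:=(1-\beta)^{-1}=M/N\in(0,2)$$

with integers $M\geqslant1$ and $N\geqslant2$. Let $g(u):=u^{1-\nu}/(1-\nu)$, or $g(u):=\ln u$ if $\nu=1$. The half-quadratic representation [8] of $\vartheta_\beta$ is

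$$\varphi(q):=\min_{u>0}\big(uq-g(u)\big),\qquad \varphi\big(\epsilon(1+t^2)\big)=\varphi(\epsilon)+\epsilon^\beta\vartheta_\beta(t) \tag{2.1}$$

for $q,\epsilon>0$. The minimum is attained at $u=q^{-1/\nu}=\varphi'(q)$.

## 3. A manifold of weights

We construct positive weights $w_k$ parameterized by a finite union of $r$-dimensional tori, where $r\geqslant1$ is given. Lemma 3.1 lists their algebraic properties, Lemma 3.2 locates their complex values, and Lemma 3.3 shows how to recognize the manifold they describe.

Let $\Lambda:=\{v\in\mathbb C\setminus\{0\}:|\arg v|<\pi/N\}$ and $I:=N(N+1)+1$. Define

$$T(v):=\frac{1-v^N}{1+v^N},\qquad P(v):=\prod_{i=1}^{I}(v-i),\qquad Q(v):=c\prod_{l=0}^{N-1}(v+l)\big(1+(v+l)^N\big).$$

We take $c>0$ so small that the monic polynomial $P-\zeta Q$ has $I$ simple positive roots for every $\zeta\in[-1,1]$. The zeros of $Q$ lie outside $\Lambda$, because $\Lambda+l\subseteq\Lambda$.

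Let $p\geqslant1$ be an integer, to be fixed below, and let $J:=2p+1$. For angles $t_1,\dots,t_r$, put

$$\zeta_{aj}:=\cos(t_a+2\pi j/J),\qquad a\in[1..r],\ j\in[1..J].$$

A point $t$ of $\mathcal T$ consists of these angles together with, for each $(a,j)$, an ordering $\xi_{aj1},\dots,\xi_{ajI}$ of the roots of $P-\zeta_{aj}Q$. Thus $\mathcal T$ is a finite disjoint union of tori.

Let $v_1,\dots,v_K$, with $K:=2rJIN$, be the functions $(\xi_{aji}+l)^{\pm1}$ for $l\in[0..N-1]$. Set

$$w_k:=v_k^N,\qquad T_k:=T(v_k),\qquad \mathcal A:=\mathbb R[T_1,\dots,T_K],$$

where $\mathcal A$ is regarded as an algebra of functions on $\mathcal T$. Inversion pairs each index $k$ with an index $k^*$ such that $w_{k^*}=1/w_k$ and $T_{k^*}=-T_k$.

**Lemma 3.1** (Algebraic properties)**.**

(i) *The functions $1\pm T_k$ and $v_k$ are units of $\mathcal A$, and $\mathcal A$ contains all $\xi_{aji}$, $\cos t_a$, and $\sin t_a$.*

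(ii) *For every $i\in[1..p]$, the function $\sum_kT_k^{2i}$ is constant.*

*Proof.* Fix $(a,j)$ and omit it from the notation.

(i) If $Q(z)=0$, then $\prod_i(z-\xi_i)=P(z)\neq0$. Hence the products over $i$ of $\xi_i+l$ and of $1+(\xi_i+l)^N$ are nonzero constants, and so are the products of $1\pm T(\xi_i+l)$. Therefore $1\pm T_k$ are units, as are $w_k=(1-T_k)/(1+T_k)$ and $1+w_k=2/(1+T_k)$.

The $(N-1)$th finite difference of $v^N$ is a nonconstant affine function of $v$, so $\xi_i\in\mathcal A$. Each $\xi_i+l$ is a unit because its $N$th power is. It follows that $\zeta=P(\xi_i)/Q(\xi_i)\in\mathcal A$. Finally, $\cos t_a$ and $\sin t_a$ are linear combinations of the $\zeta_{aj}$.

(ii) Let $Q(z)=0$. Expanding $\ln(P-\zeta Q)$ at $z$ shows that $\sum_i(\xi_i-z)^{-m}$ is a polynomial in $\zeta$ of degree at most $m$. By partial fractions, the same holds for $\sum_iT(\xi_i+l)^m$. The claim follows because $\sum_j\zeta_{aj}^m$ is constant for $m<J$. □

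By (i), the map $w:=(w_1,\dots,w_K)$ embeds $\mathcal T$ in $(0,+\infty)^K$. We denote its image by $\mathcal W$.

**Lemma 3.2** (Complex values of the weights)**.** *There is a $\lambda>1$ such that, for all large $p$, every unital $\mathbb R$-algebra homomorphism $\chi:\mathcal A\to\mathbb C$ with $\max_k|\chi(T_k)|\leqslant\lambda$ maps all the $v_k$ into $\Lambda$.*

*Proof.* For $\zeta\in\mathbb C$, let $\Phi(\zeta)$ be the largest value of $|T|$ at a root of $P-\zeta Q$. No such root is a zero of $Q$, so $\Phi$ is finite and continuous. As $\zeta\to\infty$, one root tends to $e^{\mathrm i\pi/N}$, so $\Phi\to+\infty$. The power sums of the values of $T$ at the roots are polynomials in $\zeta$, and $\Phi$ is the upper limit of the $m$th roots of their moduli. Hence $\Phi$ obeys the maximum principle.

We have $|T|>1$ on $\partial\Lambda\setminus\{0\}$. By compactness, there is thus a $\lambda_0>1$ such that no root lies on $\partial\Lambda$ when $\Phi(\zeta)<\lambda_0$. Take $\lambda\in(1,\lambda_0)$.

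Given $\chi$ and $a$, there is a $\tau\in\mathbb C$ with $\chi(\zeta_{aj})=\cos(\tau+2\pi j/J)$ for all $j$. By Vieta's formulas, the numbers $\chi(\xi_{aji})$ are all the roots of $P-\chi(\zeta_{aj})Q$. Hence $\Phi(\cos(\tau+2\pi j/J))\leqslant\lambda$ for all $j$, which bounds $|\operatorname{Im}\tau|$ independently of $p$.

For large $p$, uniform continuity gives $\Phi<\lambda_0$ on the ellipse $\cos(\tau+\mathbb R)$, and therefore on its convex hull. This hull is connected and contains $0$, where all the roots are positive. So all the roots stay in $\Lambda$ on it. Since $\Lambda$ is stable under $v\mapsto v+l$ and under inversion, the result follows. □

We now fix $p$ so large that Lemma 3.2 applies and

$$(2Kp)^{1/p}\leqslant\lambda^2. \tag{3.1}$$

This is possible because $K=O(p)$. We equip $\mathcal A$ with the algebra norm

$$\|f\|:=\inf\Big\{\sum_\alpha|c_\alpha|\lambda^{|\alpha|}\ :\ f=\sum_\alpha c_\alpha T^\alpha\Big\},$$

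where the sums are finite and $T^\alpha:=T_1^{\alpha_1}\cdots T_K^{\alpha_K}$. It dominates the supremum norm. Let $\mathcal B$ be the completion, a separable commutative Banach algebra.

By Lemma 3.2 and Gelfand's theorem, the spectrum of $v_k$ lies in $\Lambda$, so that of $w_k$ avoids $(-\infty,0]$. Consequently

$$\phi_{k,h}:=(w_k+h)^{-1}\in\mathcal B,\qquad \|\phi_{k,h}\|=O\big((1+h)^{-1}\big),\qquad h>0. \tag{3.2}$$

Let $\mathcal B_k$ be the closure of $\mathbb R[w_k]$. By Runge's theorem on $\mathbb C\setminus(-\infty,0]$, it contains $\phi_{k,h}$, $T_k$, and $v_k^{\pm1}$. It therefore contains the root $\xi_{aji}$ that defines $v_k$. By Runge's theorem on $\Lambda$, it also contains $\zeta_{aj}=P(\xi_{aji})/Q(\xi_{aji})$. Expanding at $h=\infty$ shows that $\mathcal B_k$ is the closed span of the $\phi_{k,h}$.

**Lemma 3.3** (Recognizing $\mathcal W$)**.** *Let $y$ be a continuous linear functional on $\mathcal B$.*

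(i) *If $u\in[0,+\infty)^K$ and $y(\phi_{k,h})=(u_k+h)^{-1}$ for all $k,h$, then $u\in\mathcal W$.*

(ii) *If $e\in\mathbb R^K$ and $y(\phi_{k,h})=-e_k(w_k(t)+h)^{-2}$ for all $k,h$, then $e$ is tangent to $\mathcal W$ at $w(t)$.*

*Proof.* Put $c_a:=y(\cos t_a)$ and $s_a:=y(\sin t_a)$, and note that $\sum_j\zeta_{aj}^2=J/2$.

(i) Expanding at $h=\infty$ gives $y(w_k^m)=u_k^m$ for $m\geqslant0$. So $y$ is multiplicative on each $\mathcal B_k$, and

$$\tfrac J2(c_a^2+s_a^2)=\sum_jy(\zeta_{aj})^2=\tfrac J2.$$

Thus the numbers $y(\zeta_{aj})$ come from real angles. The power sums $\sum_i\xi_{aji}^m$ are polynomials in $\zeta_{aj}$, so the numbers $y(\xi_{aji})$ are an ordering of the roots of $P-y(\zeta_{aj})Q$. This defines a point $t\in\mathcal T$ with $w(t)=u$.

(ii) In the same way, $y$ is a derivation at $t$ on each $\mathcal B_k$, with $y(w_k)=e_k$. Applying it to $\sum_j\zeta_{aj}^2$ gives $c_a\cos t_a+s_a\sin t_a=0$. So some tangent vector to $\mathcal T$ at $t$ agrees with $y$ on all the $\zeta_{aj}$. It also agrees with $y$ on the $\xi_{aji}$, since these are simple roots, and hence on the $w_k$. □

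## 4. An infinite-dimensional model

We first write the half-quadratic energy of an infinite-dimensional problem as an integral of squares (Lemma 4.1). We then show that this integral controls the terms that will be lost in finite dimension (Lemma 4.2).

Since $0<\nu<2$, there is a measure $\mathrm d\sigma=c_\nu h^{1-\nu}\,\mathrm dh$ on $(0,+\infty)$, with $c_\nu>0$, such that $\int(z+h)^{-2}\,\mathrm d\sigma=z^{-\nu}=g'(z)$. Integrating gives

$$\int\frac{\mathrm d\sigma(h)}{(z+h)(z'+h)}=\frac{g(z)-g(z')}{z-z'},\qquad z,z'\in\mathbb C\setminus(-\infty,0]. \tag{4.1}$$

By (3.2), the integrals

$$L_k:=\int\phi_{k,h}\otimes\phi_{k,h}\,\mathrm d\sigma(h)$$

converge in the completed projective tensor product $\mathcal B\hat\otimes\mathcal B$.

Consider triples $(y,u,t)$ in which $y$ is a linear functional with $y(1)=0$, the vector $u$ lies in $(0,+\infty)^K$, and $w(t)$ is a point of $\mathcal W$ nearest to $u$. For such a triple, set $e:=u-w(t)$, $\Omega:=1+\max_ku_k$, and

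$$\mathfrak E:=\sum_k\Big((1+u_k)\sum_{i=1}^py(T_k^i)^2+\frac{e_k^2}{1+u_k}\Big).$$

For a family $G=(G_k)$ of symmetric kernels, define

$$\mathfrak F_G(y):=\sum_k\Big(\big((u_k-\bar w_k)G_k\big)[y]+2e_kG_k(y,x_t)+b_k\Big),$$

where $b_k:=g(w_k(t))+e_kg'(w_k(t))-g(u_k)$. If $y$ is continuous, this also makes sense for $G=L$.

**Lemma 4.1** (Integral of squares)**.** *If $y$ is continuous, then*

$$\mathfrak F_L(y)=\sum_k\int(u_k+h)\Big(y(\phi_{k,h})+\frac{e_k}{(w_k(t)+h)(u_k+h)}\Big)^2\mathrm d\sigma(h). \tag{4.2}$$

*Proof.* We have $y(w_k\phi_{k,h})=-h\,y(\phi_{k,h})$ because $y(1)=0$. Moreover, (4.1) gives

$$b_k=e_k^2\int(w_k(t)+h)^{-2}(u_k+h)^{-1}\,\mathrm d\sigma(h).$$

It remains to expand the square. □

**Lemma 4.2** (Uniform control)**.** *For every $\eta>0$ there is a constant $C_\eta$ such that all triples with $y$ continuous satisfy*

$$\mathfrak E\leqslant\eta\,\Omega\|y\|^2+C_\eta\,\mathfrak F_L(y).$$

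*Proof.* Otherwise there is a sequence of triples with $\mathfrak E>\eta\Omega\|y\|^2$ and $\mathfrak F_L/\mathfrak E\to0$. We pass to subsequences freely, using weak* compactness for the functionals, and assume that $t\to t^*$.

*Case 1: $\Omega$ is bounded.* Let $\rho:=(\|y\|^2+\|e\|^2)^{1/2}$. Then $\mathfrak E/\rho^2$ stays between two positive constants. Suppose $y/\rho\to y^*$, $e/\rho\to e^*$, and $u\to u^*$. Fatou's lemma in (4.2) and continuity in $h$ give

$$y^*(\phi_{k,h})=-\frac{e_k^*}{(w_k(t^*)+h)(u_k^*+h)}\qquad\text{for all }k,h.$$

If $e^*=0$, then $y^*$ vanishes on every $\mathcal B_k$, so $\mathfrak E/\rho^2\to0$, a contradiction. Hence $e^*\neq0$. As $e$ is bounded, we may assume that $\rho$ has a finite limit $\rho^*$.

If $\rho^*>0$, Lemma 3.3(i) applies to $x_{t^*}+\rho^*y^*$ and gives $u^*\in\mathcal W$. But $\operatorname{dist}(u^*,\mathcal W)=\rho^*\|e^*\|>0$.

If $\rho^*=0$, then $u^*=w(t^*)$, and Lemma 3.3(ii) shows that $e^*$ is tangent to $\mathcal W$. But $e^*$ is a nonzero limit of normal vectors.

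*Case 2: $\Omega\to+\infty$.* Let $\rho:=1+\|y\|$, so that $\mathfrak E=O(\Omega\rho^2)$. Suppose $y/\rho\to y^*$, $1/\rho\to a$, and $u_k/\Omega\to c_k$. At least one $c_k$ is positive.

For each such $k$, Fatou's lemma applied to $\mathfrak F_L/(\Omega\rho^2)$ shows that $y^*+ax_{t^*}$ vanishes on $\mathcal B_k$. Evaluating at $1$ gives $a=0$. Thus $\|y\|\to+\infty$, and $y^*(T_k^i)=0$ whenever $c_k>0$. It follows that $\mathfrak E/(\Omega\|y\|^2)\to0$, a contradiction. □

## 5. Passing to finite dimension

We approximate the $L_k$ by kernels that satisfy the stationarity identities exactly (Lemma 5.1). This may destroy positivity. We restore it by a correction that preserves the identities and dominates the approximation error (Lemma 5.2 and Proposition 5.3).

Let $\psi:=\sum_kg(w_k)$. This function belongs to $\mathcal A$. Indeed, $g(w_k)=v_k^{N-M}/(1-\nu)$ if $\nu\neq1$, while $\psi=0$ if $\nu=1$ because of the pairing. Likewise $w_k^{-\nu}=v_k^{-M}\in\mathcal A$. This is where rationality is needed.

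**Lemma 5.1** (Approximation with exact identities)**.** *There are symmetric kernels $G_k\in\mathcal A\otimes\mathcal A$, arbitrarily close to $L_k$, such that*

$$G_k(t,t)=w_k(t)^{-\nu}\quad\text{for all }t,\qquad\sum_k(\Delta w_k)G_k=\Delta\psi. \tag{5.1}$$

*Proof.* Choose symmetric kernels $G_k'$ close to $L_k$.

Suppose $\nu=1$. The multiplication map $\mathcal B\hat\otimes\mathcal B\to\mathcal B$ sends $L_k$ to $w_k^{-1}$. Hence the function $f_k(t):=w_k(t)^{-1}-G_k'(t,t)$ has small norm. For one index $k$ in each pair, put

$$G_k:=G_k'+\bar f_k,\qquad G_{k^*}:=(w_k\otimes w_k)G_k.$$

Then (5.1) holds. The substitution $h\mapsto1/h$ gives $L_{k^*}=(w_k\otimes w_k)L_k$, so $G_{k^*}$ is close to $L_{k^*}$.

Suppose $\nu\neq1$. Division of Laurent polynomials yields symmetric kernels $W_k$ and $W_k'$ with

$$\Delta w_k=W_k\,\Delta v_k,\qquad\Delta g(w_k)=W_k'\,\Delta v_k.$$

Their diagonals are $Nv_k^{N-1}$ and $Nv_k^{N-M-1}$. By (4.1) and Cauchy's formula in each variable on $\Lambda$, we have $W_kL_k=W_k'$. So the kernel $\varrho_k:=W_k'-W_kG_k'$ has small norm. Fix a symmetric kernel $U_k$ with diagonal $v_k^{1-N}/N$, so that $1-U_kW_k$ vanishes on the diagonal.

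Each $v_k$ is a polynomial in the $T_j$, and

$$\Delta(ff')=\bar f\,\Delta f'+\bar f'\,\Delta f,\qquad\Delta T_j=-\tfrac12\big((1+T_j)\otimes(1+T_j)\big)\Delta w_j.$$

Hence $\Delta v_k=\sum_jS_{kj}\,\Delta w_j$ for fixed symmetric kernels $S_{kj}$. Define

$$G_j:=G_j'+U_j\varrho_j+\sum_kS_{kj}(1-U_kW_k)\varrho_k.$$

This kernel is close to $L_j$, and its diagonal is that of $U_jW_j'$, namely $w_j^{-\nu}$. Finally,

$$\sum_j(\Delta w_j)G_j=\sum_k(\Delta v_k)(W_kG_k'+\varrho_k)=\Delta\psi.\qquad\square$$

To define the correction, let

$$B:=\frac1{Kp}\sum_k\sum_{i=1}^pT_k^i\otimes T_k^i,\qquad Z_D:=\sum_{j=0}^D2^{-j}B^j,$$

$$F_k:=\frac{(1+T_k)\otimes(1+T_k)}{Kp}\sum_{i=0}^{p-1}(p-i)\,T_k^i\otimes T_k^i.$$

By Lemma 3.1(ii), the diagonal of $Z_D$ is a constant $z_D\in[1,2)$. Since $w_k(1+T_k)=1-T_k$, grouping $k$ with $k^*$ gives

$$\sum_k(1\otimes w_k)F_k=\sum_k(w_k\otimes1)F_k=1-B. \tag{5.2}$$

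Therefore adding $\epsilon F_k(Z_D-z_D)$ to each $G_k$ preserves (5.1), for all $\epsilon$ and $D$.

**Lemma 5.2** (Domination)**.** *There is a constant $C$ with the following property. If $\mathcal V_0\subset\mathcal A$ is a finite-dimensional subspace and $D$ is large enough, then every linear functional $y$ on $\mathcal A$ agrees on $\mathcal V_0$ with a continuous functional $\tilde y$ such that*

$$\|\tilde y\|^2\leqslant C\,Z_D[y],\qquad\|\tilde y\|^2\leqslant C\,(F_kZ_D)[y]\quad\text{for all }k.$$

*Proof.* A monomial $T^\alpha$ is a product of $j\leqslant|\alpha|/p+K$ functions $T_k^i$ with $i\in[1..p]$. For $D\geqslant j$, inequality (3.1) gives

$$T^\alpha\otimes T^\alpha\preceq(2Kp)^jZ_D\preceq(2Kp)^K\lambda^{2|\alpha|}Z_D.$$

Let $\mathcal V_1$ be the sum of $\mathcal V_0$ and the spaces $(1+T_k)^{-1}\mathcal V_0$. Its unit ball lies in the convex hull of finitely many elements of norm less than $2$, and these are represented by finitely many monomials. Thus, for large $D$,

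$$y(f)^2\leqslant4(2Kp)^K\|f\|^2Z_D[y]\qquad\text{for all }f\in\mathcal V_1\text{ and all }y.$$

For $f\in\mathcal V_0$, apply this also to $(1+T_k)^{-1}f$ and the functional $y((1+T_k)\,\cdot)$. Since $(1+T_k)\otimes(1+T_k)\preceq KF_k$, the restriction of $y$ to $\mathcal V_0$ satisfies all the required bounds. The Hahn–Banach theorem provides $\tilde y$. □

**Proposition 5.3** (Finite-dimensional realization)**.** *Given finitely many elements of $\mathcal A$, there exist $\epsilon>0$, a finite-dimensional subspace $\mathcal V\subset\mathcal A$ containing them and $1$, a Euclidean norm $|\cdot|$ on $\mathcal V^*$, and symmetric kernels $H_0,\dots,H_K\in\mathcal V\otimes\mathcal V$ with the following properties.*

(i) *For all $s,t\in\mathcal T$, we have $H_k(t,t)=w_k(t)^{-\nu}$ for $k\geqslant1$, and*

$$H_0(s,t)+\sum_{k\geqslant1}w_k(t)H_k(s,t)=\psi(t).$$

(ii) *Let $x\in\mathcal V^*$ with $x(1)=1$, let $u\in(0,+\infty)^K$, and let $w(t)$ be nearest to $u$ in $\mathcal W$. Then*

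$$H_0[x]+\sum_{k\geqslant1}\big(u_kH_k[x]-g(u_k)\big)\geqslant\frac\epsilon4|x-x_t|^2+\epsilon\sum_k\frac{(u_k-w_k(t))^2}{1+u_k}. \tag{5.3}$$

*Proof.* All constants below are independent of $\epsilon$, $D$, $x$, and $u$.

Given a small $\epsilon$, take $G$ from Lemma 5.1 with $\|G_k-L_k\|\leqslant\epsilon^2$. Choose a finite-dimensional $\mathcal V_0$ that contains the given elements, $\psi$, and the $T_k^i$ for $0\leqslant i\leqslant p$, and such that $G_k$ and $\bar w_kG_k$ lie in $\mathcal V_0\otimes\mathcal V_0$.

Let $\mathcal V$ be spanned by the products of at most $D+1$ functions $T_k^i$, $i\in[1..p]$. Take $D$ so large that $\mathcal V_0\subseteq\mathcal V$ and Lemma 5.2 applies. Then $|x|^2:=Z_{D+1}[x]$ defines a Euclidean norm on $\mathcal V^*$. Set

$$H_k:=G_k+\epsilon F_k(Z_D-z_D),$$

$$H_0:=\bar\psi-\sum_{k\geqslant1}\bar w_kH_k=\bar\psi-\sum_k\bar w_kG_k-\epsilon(1-B)(Z_D-z_D),$$

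where we used (5.2). These kernels lie in $\mathcal V\otimes\mathcal V$. Since $H_1,\dots,H_K$ satisfy (5.1), property (i) holds.

To prove (ii), extend $y:=x-x_t$ linearly to $\mathcal A$. By (i), the left side of (5.3) equals $\mathfrak F_H(y)$. Put

$$Y_k:=(F_kZ_D)[y],\qquad\mathfrak Y:=|y|^2+\sum_ku_kY_k.$$

We have $F_k\preceq C(1+B)$ and $(1+B)Z_D\preceq3Z_{D+1}$. Together with Lemma 5.2, this gives

$$(1+u_k)Y_k\leqslant C\mathfrak Y,\qquad\Omega\|\tilde y\|^2\leqslant C_1\mathfrak Y. \tag{5.4}$$

The quantities $\mathfrak E$ and $\mathfrak F_G$ are the same for $y$ and $\tilde y$. Since $|e_k|\leqslant\sqrt{(1+u_k)\mathfrak E}$, it follows that

$$\mathfrak F_G(y)\geqslant\mathfrak F_L(\tilde y)-C\epsilon^2\big(\mathfrak Y+\sqrt{\mathfrak E\mathfrak Y}\big). \tag{5.5}$$

We next estimate the correction. From $y(1)=0$ and

$$(1-B)Z_D=1-\sum_{j=1}^D2^{-j}B^j-2^{-D}B^{D+1},$$

we obtain $-\big((1-B)(Z_D-z_D)\big)[y]\geqslant|y|^2-2B[y]$. We also have

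$$\big(F_k(Z_D-z_D)\big)[y]\geqslant Y_k-2F_k[y],\qquad\big|\big(F_k(Z_D-z_D)\big)(y,x_t)\big|\leqslant C\sqrt{Y_k}.$$

The last bound is the Cauchy–Schwarz inequality for $F_kZ_D$ and for $F_k\preceq F_kZ_D$, whose diagonals are bounded. Finally, $B[y]+\sum_ku_kF_k[y]\leqslant C\mathfrak E$. Using (5.4), we get

$$\mathfrak F_H(y)-\mathfrak F_G(y)\geqslant\epsilon\big(\mathfrak Y-C\mathfrak E-C\sqrt{\mathfrak E\mathfrak Y}\big). \tag{5.6}$$

For small $\epsilon$, inequalities (5.5) and (5.6) and Young's inequality yield

$$\mathfrak F_H(y)\geqslant\mathfrak F_L(\tilde y)+\epsilon\big(\tfrac12\mathfrak Y-C_2\mathfrak E\big).$$

Lemma 4.2 with $\eta:=(4C_1(C_2+1))^{-1}$ gives $(C_2+1)\mathfrak E\leqslant\frac14\mathfrak Y+C_3\mathfrak F_L(\tilde y)$. Hence

$$\mathfrak F_H(y)\geqslant(1-C_3\epsilon)\,\mathfrak F_L(\tilde y)+\tfrac14\epsilon\mathfrak Y+\epsilon\mathfrak E.$$

As $\mathfrak F_L\geqslant0$ by Lemma 4.1, this proves (5.3) when $\epsilon$ is small enough. □

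**Theorem 5.4** (Universality)**.** *Let $\beta<1/2$ be rational, and let $\mathcal Y\subset\mathbb R^r$ be a nonempty compact real algebraic set. There exist an objective $\Theta$ of the form* (1.2) *on some $\mathbb R^n$ and a linear map $\Pi:\mathbb R^n\to\mathbb R^r$ such that $\arg\min\Theta$ is a finite disjoint union of compact sets, each mapped homeomorphically onto $\mathcal Y$ by $\Pi$.*

*Proof.* After scaling, $\mathcal Y$ lies in $(-1,1)^r$ and is the zero set of one polynomial $f_0$. Let $f:=f_0(\cos t_1,\dots,\cos t_r)\in\mathcal A$. Apply Proposition 5.3 with $\mathcal V$ containing $f$, $\psi$, the $w_k$, and the $\cos t_a$. Let

$$\mathcal H:=\{z\in\mathcal V^*:z(1)=1\},\qquad\mathcal X:=\{x_t:t\in\mathcal T\}\subset\mathcal H.$$

The map $t\mapsto x_t$ is an embedding because $w$ is one.

*Positivity.* Divide (5.3) by $u_k$ and let $u_k\to+\infty$. This gives $H_k[z]\geqslant\epsilon$ on $\mathcal H$. By homogeneity and density, the form $H_k[x]-\epsilon x(1)^2$ is positive semidefinite on $\mathcal V^*$.

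Next compare the quadratic parts in $x$ of the two sides of (5.3), and let $u\to0$. This shows that $H_0$ is positive definite on $\{y:y(1)=0\}$.

*Minimizers on $\mathcal H$.* Define

$$\Psi(x):=\sum_{k\geqslant1}\varphi\big(\epsilon+H_k[x]-\epsilon x(1)^2\big),\qquad x\in\mathcal V^*.$$

By (2.1), $\Psi$ is a constant plus a sum of terms $\epsilon^\beta\vartheta_\beta(\|\boldsymbol R_kx\|)$ with $\boldsymbol R_k$ linear. In particular, its gradient is globally Lipschitz. Minimizing (5.3) over $u$ gives

$$H_0[z]+\Psi(z)\geqslant\tfrac14\epsilon\operatorname{dist}(z,\mathcal X)^2,\qquad z\in\mathcal H. \tag{5.7}$$

By Proposition 5.3(i), the left side vanishes on $\mathcal X$.

*Removing the constraint.* Fix $s\in\mathcal T$ and write $x=z+\kappa x_s$ with $z\in\mathcal H$ and $\kappa\in\mathbb R$. By Proposition 5.3(i), the derivative of $\Psi$ at $x_t$ in the direction $x_s$ is

$$\ell(t):=2\Big(\psi(t)-H_0(s,t)-\epsilon\sum_kw_k(t)\Big).$$

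The function $\ell$ belongs to $\mathcal V$. Since $\nabla\Psi$ is Lipschitz,

$$\Psi(x)-\Psi(z)-\kappa z(\ell)\geqslant-C\big(|\kappa|\operatorname{dist}(z,\mathcal X)+\kappa^2\big).$$

For a constant $C'$, consider

$$\Theta_1(x):=H_0[z]-\kappa z(\ell)+C'\kappa^2+z(f)^2+\Psi(x).$$

If $C'$ is large, then $\Theta_1-\Psi$ is a strictly convex quadratic function of $x$, and (5.7) gives a $c'>0$ such that

$$\Theta_1(x)\geqslant c'\big(\operatorname{dist}(z,\mathcal X)^2+\kappa^2\big)+z(f)^2.$$

As $\Theta_1(x_t)=f(t)^2$, the global minimizers are exactly the points $x_t$ with $f(t)=0$.

In suitable linear coordinates, $\epsilon^{-\beta}\Theta_1$ has the form (1.2) up to an additive constant. Let $\Pi(x):=(x(\cos t_a))_{a\in[1..r]}$. Each torus of $\mathcal T$ and each choice of the signs of the $\sin t_a$ gives one compact set of minimizers, which $\Pi$ maps homeomorphically onto $\mathcal Y$. □

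*Remark 1.* By the Nash–Tognoli theorem [5, Chapter 14], $\mathcal Y$ can be taken diffeomorphic to any closed smooth manifold. Each minimizer is a fixed point of the exact and inexact half-quadratic maps [13, Lemma 4.5]. Hence the level-discreteness hypothesis of [13, Theorem 4.9(i)] can fail for each of the three nonconvex potentials used there.

## 6. The remaining exponents

We now show that both conditions on $\beta$ in Theorem 5.4 are necessary. The two results of differential algebra that we need are stated in Appendix A.

**Theorem 6.1** (Sharpness)**.** *If $\beta\leqslant1$ is irrational or lies in $[1/2,1]$, then every objective* (1.1) *has finitely many stationary points.*

*Proof.* For $\beta\geqslant1/2$ the objective is strictly convex, so assume that $\beta$ is irrational. The stationary set is definable in $\mathbb R_{\mathrm{an,exp}}$. If it is infinite, analytic cell decomposition [6] provides a nonconstant analytic arc $\boldsymbol x(t)$ in it, defined near $t=0$. Along this arc, put

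$$q_0:=\|\boldsymbol A_0\boldsymbol x-\boldsymbol a_0\|^2,\qquad q_k:=1+\|\boldsymbol A_k\boldsymbol x-\boldsymbol a_k\|^2,\qquad m_k:=\gamma_kq_k^\beta.$$

A stationary point is determined by its weights $\gamma_kq_k^{\beta-1}$. So it suffices to prove that $m:=(m_1,\dots,m_K)$ is constant.

*Step 1: a differential relation.* Let $\mathcal M$ be the field of meromorphic germs at $0$, and let $\delta$ be any $\mathbb C$-derivation of $\mathcal M$. Stationarity and the chain rule for polynomials give $\delta q_0+\sum_km_k\,\delta q_k/q_k=0$. Since $\Theta$ is constant on the arc, we also have $\beta\,\delta q_0+\sum_k\delta m_k=0$. Hence

$$\sum_km_k\,\omega_k(\delta)=0,\qquad\omega_k(\delta):=\frac{\delta m_k}{m_k}-\beta\frac{\delta q_k}{q_k}.$$

For $\partial:=\mathrm d/\mathrm dt$ we have $\omega_k(\partial)=0$, so $\partial(\omega_k(\delta))=\omega_k([\partial,\delta])$. By induction, $\sum_k(\partial^jm_k)\,\omega_k(\delta)=0$ for all $j$ and $\delta$. Taylor's formula then gives

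$$\sum_kc_k\,\omega_k(\delta)=0\qquad\text{for all }c\in\mathcal U, \tag{6.1}$$

where $\mathcal U\subseteq\mathbb R^K$ is the linear span of the vectors $m(t)$.

*Step 2: an eigenvalue equation.* Let $\mathcal O$ be the space of real analytic germs vanishing at $0$, and let $y_k:=\ln(m_k/m_k(0))\in\mathcal O$. Define

$$\tau(c):=\sum_kc_k\otimes y_k\in\mathbb R\otimes_{\mathbb Q}\mathcal O.$$

For $c\in\mathcal U$, write the numbers $c_k$ and $\beta c_k$ as integer combinations of $\mathbb Q$-independent reals. Proposition A.1 applied to (6.1) gives $\tau(c)=\sum_k\beta c_k\otimes\beta^{-1}y_k$, that is,

$$(1\otimes\beta)\,\tau(c)=(\beta\otimes1)\,\tau(c). \tag{6.2}$$

Let $\mathcal E$ be the $\mathbb Q$-span of the germs $(\ell\otimes1)\tau(c)$, where $c\in\mathcal U$ and $\ell:\mathbb R\to\mathbb Q$ is $\mathbb Q$-linear. It lies in the $\mathbb Q$-span of the $y_k$, and (6.2) shows that $\beta\mathcal E\subseteq\mathcal E$.

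Thus either $\mathcal E=0$, in which case we put $b:=0$, or $\beta$ is algebraic and $\mathcal E$ has finite dimension $b\geqslant1$ over $\mathbb Q(\beta)$. In both cases the $\beta$-eigenspace of $1\otimes\beta$ on $\mathbb R\otimes\mathcal E$ has dimension $b$. Hence $\dim\tau(\mathcal U)\leqslant b$.

*Step 3: transcendence degrees.* The kernel of $\tau$ is spanned by the integer vectors $a$ for which $\prod_km_k^{a_k}$ is constant. The Zariski tangent space at $m(0)$ to the closure of the arc $m$ therefore lies in the complexification of

$$\Big\{c\in\mathcal U:\ \sum_ka_kc_k/m_k(0)=0\ \text{ for all }a\in\ker\tau\Big\}.$$

Since $m_k(0)>0$, this space meets $\ker\tau$ trivially, so its dimension is at most $b$. Thus $\mathbb C(m)$ has transcendence degree at most $b$ over $\mathbb C$.

Suppose $b\geqslant1$, and let $z_1,\dots,z_j$ be a $\mathbb Q$-basis of $\mathcal E$. Then $j\geqslant2b$, because $\beta$ is irrational. The $z_i$ span a real space of dimension at most $b$, and the $e^{z_i}$ are algebraic over $\mathbb C(m)$. So $\mathbb C(z,e^z)$ has transcendence degree at most $2b\leqslant j$, contrary to Theorem A.2. Therefore $b=0$ and $m$ is constant. □

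## 7. Conclusion

An objective (1.1) can have a continuum of stationary points exactly when $\beta$ is rational and less than $1/2$. For these exponents, the global minimizers of a denoising problem can form finitely many copies of any nonempty compact real algebraic set. A convergence theory that covers all regularization matrices, as that of [13] does, must therefore allow nonisolated minimizers even for the Geman and McClure and Lorentzian potentials.

Our proof gives no useful bound on the dimension. It also leaves open whether a single copy of the algebraic set can be obtained, and whether matrices $\boldsymbol R_k$ with a bounded number of rows suffice.

## Appendix A. Two results of differential algebra

**Proposition A.1** (Logarithmic derivatives [14, Proposition 4])**.** *Let $f_1,\dots,f_j$ be nonzero elements of a field containing $\mathbb C$, and let $c_1,\dots,c_j\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_ic_i\,\delta f_i/f_i=0$ for every $\mathbb C$-derivation $\delta$ of the field, then every $f_i$ belongs to $\mathbb C$.*

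**Theorem A.2** (Ax [3])**.** *Let $z_1,\dots,z_j$, with $j\geqslant1$, be analytic germs of one variable that vanish at $0$ and are linearly independent over $\mathbb Q$. Then $\mathbb C(z_1,\dots,z_j,e^{z_1},\dots,e^{z_j})$ has transcendence degree at least $j+1$ over $\mathbb C$.*
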